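# Phase Retrieval via $\mathcal K$-PCA with a Prior of Given Gaussian Width: A Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a unit vector $x_*\in\mathbb R^n$ from measurements $y_i=f(\langle a_i,x_*\rangle)$ with Gaussian $a_i$, given a convex set $\mathcal K$ of unit trace positive semidefinite matrices that contains $x_*x_*^T$. Tan's guarantee for this problem involves the Gaussian width $w$ of $\mathcal K$ and a second chaining functional. We ask how many measurements are needed when only the width is controlled. For $1\ll w\ll\sqrt n$, the answer is
$$m_*=\frac{w\sqrt n}{\sqrt8\;\mathbb E\big(1-\operatorname{Var}(g\mid f(g))\big)_+},\qquad g\sim N(0,1).$$
With $(1+\delta)m_*$ measurements, two convex programs over $\mathcal K$ recover the signal, for every $\mathcal K$. With $(1-\delta)m_*$ measurements, any procedure that accesses $\mathcal K$ through convex programs must, in the worst case, solve $e^{cw^2}$ of them to correlate with the signal. We also determine the order of the second functional for the Sparse PCA constraint set, which Tan left open.

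## 1 Introduction

### 1.1 Single index models and geometric priors

In a single index model we observe
$$y_i=f(\langle a_i,x_*\rangle),\qquad i=1,\dots,m,\tag{1.1}$$
where the link $f$ may be random and may be unknown. Suppose that the $a_i$ are standard Gaussian and that $x_*$ lies in a known convex set of Gaussian width $w$. If $f(g)$ is correlated with $g$, then one convex program over that set estimates $x_*$ from $O(w^2)$ measurements [13, 14, 15]. No other feature of the set enters this bound, and neither does the dimension.

### 1.2 Lifted priors for misspecified phase retrieval

In phase retrieval the link is even, so this correlation vanishes. Neykov, Wang and Liu [12] used the correlation with $g^2$ instead, and recovered sparse signals by a two-stage method. Tan [17] extended their first stage to general priors. Given a convex set $\mathcal K\ni x_*x_*^T$ of unit trace positive semidefinite (PSD) matrices, his algorithm *$\mathcal K$-PCA* solves
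$$\max_{X\in\mathcal K}\ \langle\hat\Sigma,X\rangle,\qquad \hat\Sigma=\frac1m\sum_{i=1}^m y_i(a_ia_i^T-I_n).\tag{1.2}$$
He proved [17, Theorem 2.5] that it attains any fixed accuracy once
$$m\gtrsim w(\mathcal K)^2+\gamma_1(\mathcal K,\|\cdot\|)\log m.\tag{1.3}$$
Here $\gamma_1$ is Talagrand's functional for the operator norm. Bounds for lifted least squares involve the same two functionals [6, 18].

There are reasons to hope that the second term is unnecessary. When $\mathcal K$ is the convex hull of a set of rank one matrices, the theory of product processes gives a squared Gaussian width [9]. For the Sparse PCA relaxation $\mathcal K_s$, whose width is $O(s\sqrt{\log n})$, a direct argument gives $m=O(s^2\log n)$, up to a logarithmic term in $s$ [17, Theorem 2.2]. This leads to our question: *how many measurements make every lifted prior of width $w$ usable by convex programming?*

### 1.3 Contributions

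We answer this question for every link, including the leading constant. The answer has order $w\sqrt n$, the geometric mean of $w^2$ and $n$. In particular, the second term in (1.3) cannot be dropped, and no other convex objective can avoid it. For even links, $\mathcal K$-PCA begins to correlate with the signal at the optimal threshold, provided each measurement is first reduced to one bit. To our knowledge, no matching upper and lower bounds were previously known for general lifted priors.

The closest sharp result is that of Mondelli and Montanari [10], who treat the problem without a prior. For real measurements and even links, their weak recovery threshold is $m/n=1/\mathbb E\zeta^2$, where $\zeta=\mathbb E[g^2\mid y]-1$. For such links, our threshold depends on $\mathbb E|\zeta|$ instead.

Several ideas are borrowed.

- Aubrun, Szarek and Ye [2] used majorization to compare Wishart and Gaussian matrices in a general norm. We need a low rank version with a sharp constant.
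- Hiding a point outside a ball is a classical device for oracle lower bounds [4].
- Feasible matrices of high rank are what defeats the Sparse PCA relaxation in [7].
- Our refinement step combines the linearization of [12] with the projection estimator of [15].
- One-bit weights were used for phase retrieval in [11].

### 1.4 Notation

We write $\mathcal D$ for the set of unit trace PSD matrices of size $n$, and $X_*=x_*x_*^T$. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The Euclidean norm of a vector is $|\cdot|$.

The matrix $G$ has independent $N(0,1)$ entries, and $W=(G+G^T)/2$. The Gaussian width is
$$w(\mathcal K)=\mathbb E\sup_{X\in\mathcal K}\langle G,X\rangle=\mathbb E\sup_{X\in\mathcal K}\langle W,X\rangle .$$
The matrix $A$ has rows $a_i^T$, and we put $\mathbf g=Ax_*$ and $\mathbf y=(y_1,\dots,y_m)$. The pair $(g,y)$ is a generic copy of $(g_i,y_i)$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Positive constants $c,C$ do not depend on $n$, but may depend on $f$ and on other fixed parameters.

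## 2 Main results

**Assumption 2.1** (Model and scaling). The link $f$ is a fixed Markov kernel from $\mathbb R$ to $\mathbb R$, applied independently to each measurement. The $a_i$ are independent $N(0,I_n)$ vectors. We let $n\to\infty$ with $w=w_n\to\infty$ and $w=o(\sqrt n)$. An *instance* is a compact convex set $\mathcal K\subset\mathcal D$ with $w(\mathcal K)\le w$, together with a unit vector $x_*$ such that $X_*\in\mathcal K$.

No regularity is required of $f$. Put $\xi(y)=\mathbb E[g\mid y]$ and $v(y)=\operatorname{Var}(g\mid y)$, and define
$$\kappa=\kappa(f):=\mathbb E(1-v(y))_+,\qquad m_*:=\frac{w\sqrt n}{\sqrt8\,\kappa}.$$
Since $\mathbb E\xi^2=\mathbb E(1-v)$, we have
$$2\kappa=\mathbb E\xi(y)^2+\mathbb E|v(y)-1|.\tag{2.1}$$
Thus $\kappa>0$ exactly when the generative exponent of $f$, in the sense of [5], is one or two. This includes all links satisfying Tan's Gaussian assumption.

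| Measurement $y$ | $\kappa$ | $m_*/(w\sqrt n)$ |
|---|---|---|
| $g$ | $1$ | $0.354$ |
| $\operatorname{sign}g$ | $2/\pi$ | $0.555$ |
| $g^2$, or only $\operatorname{sign}(g^2-1)$ | $\sqrt{2/(\pi e)}$ | $0.731$ |

**Definition 2.2.** A *procedure with $N$ programs* sees $(A,\mathbf y)$ and may use randomness and unlimited measurable computation. It learns about $\mathcal K$ only by adaptively submitting at most $N$ real-valued convex functions on the symmetric matrices. For each function it receives the minimizer over $\mathcal K$, with ties broken by least Frobenius norm. It outputs a unit vector $\hat x$.

This covers $\mathcal K$-PCA and lifted least squares. It also covers projection, membership and separation queries, and iterative methods built from them.

Our procedure consists of the following two algorithms.

> **Algorithm 1** (Reflected $\mathcal K$-PCA).
>
> *Input:* $(A,\mathbf y)$, a Borel set $S\subset\mathbb R$, and a function $\phi:\mathbb R\to\mathbb R$.
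>
> 1. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are supported on $\{i:y_i\in S\}$ and orthogonal to $(\phi(y_i))_{i\le m}$. Set $B=I_m-2\Pi$.
> 2. Return a maximizer $\hat X$ of $\langle A^TBA,X\rangle$ over $\mathcal K$.

> **Algorithm 2** (Refinement).
>
> *Input:* $\bar X\in\mathcal D$ and two fresh batches of $m'$ measurements.
>
> 1. Independently draw $u\sim N(0,\bar X)$ and $\omega$ uniform on $[0,1]$. Set $T(y)=\exp(\omega\arctan y)$.
> 2. Compute $b=\frac1{m'}\sum_iT(y_i)\big[(1+\langle a_i,u\rangle)a_i-u\big]$ from the first batch, and $b'$ likewise from the second. Set $\tilde b=\dfrac{\langle b,u\rangle}{\langle b,b'\rangle}\,b$.
> 3. Let $\tilde X$ minimize $|Xu-\tilde b|^2$ over $\mathcal K$. Return $\hat x=\tilde Xu/|\tilde Xu|$.

If a denominator vanishes, the output is arbitrary.

**Theorem 2.3** (Recovery above the threshold). *Suppose $\kappa>0$, fix $\delta\in(0,1)$, and let $(1+\delta)m_*\le m=o(n)$. There is a procedure with two programs such that, along every sequence of instances,*
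$$\min_\pm|\hat x\pm x_*|\to0\quad\text{in probability}.$$
*Given any sequence $N_n\to\infty$, the same holds for a procedure with $N_n$ programs that does not know $f$.*

**Theorem 2.4** (Failure below the threshold). *Suppose $\kappa>0$, fix $\delta\in(0,1)$, and let $m\le(1-\delta)m_*$. For all large $n$ and every procedure with $N$ programs, even one that knows $f$, there is an instance on which*
$$\mathbb E\langle\hat x,x_*\rangle^2\le\frac{Cw}{\sqrt n}+CNe^{-cw^2}.$$
*If $\kappa=0$, the same holds for $m\le Lw\sqrt n$, for any fixed $L$.*

For Tan's algorithm itself, the proof of Theorem 2.3 gives the following. For a function $T:\mathbb R\to[-1,1]$, write $\mu_T=\mathbb E[T(y)(g^2-1)]$.

**Corollary 2.5** ($\mathcal K$-PCA with bounded weights). *Suppose $\mu_T>0$, $m\to\infty$ and $m=o(n)$. Let $\hat X$ solve (1.2) with $T(y_i)$ in place of $y_i$. Then*
$$1-x_*^T\hat Xx_*\le(1+o_P(1))\frac{w\sqrt{n/2}}{\mu_T\,m}.$$
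*If $f$ is even and $T=\operatorname{sign}(v-1)$, the right side is $(1+o_P(1))\,m_*/m$.*

The exponent $w^2$ in Theorem 2.4 has the right order.

**Proposition 2.6** (Recovery with many programs). *Suppose $\mu_T>0$ for some $T$, and fix $\epsilon\in(0,1)$. There is a procedure with $e^{Cw^2}$ programs and $Cw^2$ measurements for which $\langle\hat x,x_*\rangle^2\ge1-\epsilon$ with probability tending to one, along every sequence of instances.*

For these links, the number of programs needed is therefore $e^{\Theta(w^2)}$ throughout the range $Cw^2\le m\le(1-\delta)m_*$. It falls to at most two at $(1+\delta)m_*$.

Our last result concerns $\mathcal K_s=\{X\in\mathcal D:\|X\|_1\le s\}$. Tan asked for a bound on its $\gamma_1$ functional, in order to decide whether (1.3) implies his guarantee for sparse signals. It does not.

**Theorem 2.7** (The Sparse PCA constraint set). *For $2\le s\le\sqrt n$, with absolute constants,*
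$$cs\sqrt n\le\gamma_1(\mathcal K_s,\|\cdot\|)\le Cs\sqrt n .$$

### Organization of paper and outline of proof strategy

Section 3 deduces the results on recovery from estimates proved in Sections 4–6.

For the upper bound, the signal contributes $2\kappa m$ to the objective of Algorithm 1. A comparison of spectra shows that the noise contributes at most about $w\sqrt{n/2}$. These two quantities agree at $m=m_*$.

For the lower bound, we show that the data move the posterior mean of $X_*$ away from $I_n/n$ by at most about $2\kappa m/n$ in nuclear norm. A prior of width $w$ can contain every matrix of $\mathcal D$ within about $w/\sqrt{2n}$ of $I_n/n$. These two radii also agree at $m=m_*$.

Appendix A lists the standard facts that we use, and Appendix B proves Theorem 2.7.

## 3 Proof of results on recovery

**Proof of Theorem 2.3.** Reserve two batches of size $m'=\lfloor\delta m/8\rfloor$. This leaves $m_1\ge(1+\delta/2)m_*$ measurements for Algorithm 1. For $\phi(y)$ square integrable, define
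$$\kappa(S,\phi):=\mathbb E\big[(1-(g-\phi(y))^2)\mathbf 1_{y\in S}\big]=\mathbb E\big[(1-v-(\xi-\phi)^2)\mathbf 1_{y\in S}\big].$$
If this number is positive, Proposition 4.1 and Lemma 4.2 give
$$x_*^T\hat Xx_*\ge1-(1+o_P(1))\frac{w\sqrt{n/2}}{2\kappa(S,\phi)m_1}\ge1-\frac{\kappa}{(1+\delta/2)\kappa(S,\phi)}-o_P(1).\tag{3.1}$$

When $f$ is known, take $S=\{v<1\}$ and $\phi=\xi$. Then $\kappa(S,\phi)=\kappa$, so the overlap in (3.1) exceeds a positive constant with probability tending to one. We also have $m'\ge cw\sqrt n\gg\max(w^2,\sqrt n)$. Proposition 5.1, applied to $\bar X=\hat X$, finishes this case.

When $f$ is unknown, enumerate the pairs $(S_l,\phi_l)$ in which $S_l$ is a finite union of rational intervals and $\phi_l$ is a step function with rational breakpoints and values. These approximate $(\mathbf 1_{v<1},\xi)$ in $L^2$ of the law of $y$. Hence some fixed index $l_0$ satisfies $(1+\delta/2)\kappa(S_{l_0},\phi_{l_0})>\kappa$.

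Run Algorithm 1 for each $l<N_n$, and let $\bar X$ be $\sum_l2^{-l}\hat X_l$ normalized to unit trace. For large $n$ we have $\bar X\succeq2^{-l_0}\hat X_{l_0}$, so (3.1) and Proposition 5.1 apply again. ∎

**Proof of Theorem 2.4.** A procedure may discard measurements. We may therefore take $m=\lfloor(1-\delta)m_*\rfloor$, or $m=\lfloor Lw\sqrt n\rfloor$ if $\kappa=0$. Define
$$\rho=\frac{w-1}{\mathbb E\|W\|},\qquad\mathcal J=\{X\in\mathcal D:\|X-I_n/n\|_*\le\rho\},\qquad\mathcal K_x=\operatorname{conv}(\mathcal J\cup\{xx^T\}).\tag{3.2}$$
For every unit vector $x$,
$$w(\mathcal K_x)\le\rho\,\mathbb E\|W\|+\mathbb E|\langle W,xx^T-I_n/n\rangle|\le w,$$
so $(\mathcal K_x,x)$ is an instance. By Fact A.1, $\rho=(1+o(1))w/\sqrt{2n}$. Our choice of $m$ thus gives a fixed $\eta>0$ such that, for large $n$,
$$\rho\ge(2\kappa+2\eta)\,m/n.\tag{3.3}$$

Draw $x_*$ uniformly from the sphere. Let $\mathcal F$ be the $\sigma$-field generated by $A$, $\mathbf y$ and the procedure's random seed. We claim that, for an $\mathcal F$-measurable convex function $F$, the answers over $\mathcal J$ and over $\mathcal K_{x_*}$ differ with probability at most $Ce^{-cw^2}$.

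Suppose first that $F$ is strictly convex, with minimizer $X_0$ over $\mathcal J$. There is a subgradient $-M\in\partial F(X_0)$ such that $X_0$ maximizes $\langle M,\cdot\rangle$ over $\mathcal J$. Take the one of least norm. If $\langle M,X_*\rangle\le\langle M,X_0\rangle$, then $X_0$ maximizes $\langle M,\cdot\rangle$ over $\mathcal K_{x_*}$ too, and so minimizes $F$ there. By Lemma 6.3, this inequality fails with probability at most $Ce^{-cw^2}$.

For general $F$, the minimizers of $F+\|\cdot\|_F^2/j$ over either set converge to the minimizer of $F$ with least norm. If the two limits differ, the two minimizers differ for all large $j$. Fatou's lemma now proves the claim.

Next, run the procedure with all answers computed over $\mathcal J$. Its queries and its output $\hat x_0$ are then $\mathcal F$-measurable. By the claim and a union bound, the true run agrees with this one except with probability $CNe^{-cw^2}$. Proposition 6.1, with $M=\hat x_0\hat x_0^T$, gives
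$$\mathbb E\langle\hat x_0,x_*\rangle^2\le1/n+Cm/n\le Cw/\sqrt n.$$
The stated bound therefore holds on average over $x_*$, and hence for some $x_*$. ∎

**Proof of Corollary 2.5.** Take $B=\operatorname{diag}(T(y_i))$. Then $m\hat\Sigma$ and $A^TBA$ differ by a multiple of the identity, so they have the same maximizers. By the law of large numbers, $\mathbf g^TB\mathbf g-\operatorname{Tr}B=(\mu_T+o_P(1))m$. Now apply Proposition 4.1.

If $f$ is even, then $\xi=0$. The choice $T=\operatorname{sign}(v-1)$ gives $\mu_T=\mathbb E|v-1|=2\kappa$, by (2.1). ∎

**Proof of Proposition 2.6.** Put $\theta=\epsilon/6$. Write $G=\gamma X_*+G'$, where $\gamma=\langle G,X_*\rangle\sim N(0,1)$ is independent of $G'$. A maximizer $X$ of $\langle G,\cdot\rangle$ over $\mathcal K$ satisfies
$$\gamma(1-x_*^TXx_*)\le\sup_{Y\in\mathcal K}\langle G',Y\rangle.$$
The right side is nonnegative and has mean at most $w$, by Lemma 4.3. It is thus at most $2w$ with probability at least $1/2$. Independently, $\gamma\ge2w/\theta$ with probability at least $e^{-3w^2/\theta^2}$ for large $w$.

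Repeat this with $N=\lceil e^{4w^2/\theta^2}\rceil$ independent matrices. With probability tending to one, some maximizer $X_j$ has $x_*^TX_jx_*\ge1-\theta$.

The $X_j$ are independent of the data. Given $X_j$, the variable $T(y)(a^TX_ja-1)$ has mean $\mu_Tx_*^TX_jx_*$ and bounded subexponential norm. By Bernstein's inequality and a union bound, $Cw^2$ measurements estimate all $N$ means to within $\theta\mu_T$.

The candidate $X$ with the largest estimate has $x_*^TXx_*\ge1-3\theta$. Its eigenvalues other than the largest sum to at most $3\theta$, so its leading eigenvector satisfies $\langle\hat x,x_*\rangle^2\ge1-6\theta$. ∎

## 4 Signal and noise in the objective function

The goal of this section is the following estimate.

**Proposition 4.1** (Overlap of the maximizer). *Let $m\to\infty$ with $m=o(n)$. Let $B$ be a symmetric $m\times m$ matrix, depending only on $\mathbf y$, with $\|B\|\le1$. Put $\Delta=\mathbf g^TB\mathbf g-\operatorname{Tr}B$. Every maximizer $\hat X$ of $\langle A^TBA,\cdot\rangle$ over $\mathcal K$ satisfies*
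$$\Delta\,(1-x_*^T\hat Xx_*)\le(1+o_P(1))\,w\sqrt{n/2}.$$

We first evaluate $\Delta$ for Algorithm 1.

**Lemma 4.2** (Signal strength). *For fixed $S$ and square integrable $\phi(y)$, the matrix $B$ of Algorithm 1 has $\Delta\ge2m(\kappa(S,\phi)-o_P(1))$.*

**Proof.** Let $J=\{i:y_i\in S\}$. The definition of $\Pi$ gives $\operatorname{Tr}\Pi\ge|J|-1$ and $|\Pi\mathbf g|^2\le\sum_{i\in J}(g_i-\phi(y_i))^2$. Therefore
$$\Delta\ge|\mathbf g|^2-m+2\sum_{i\in J}\big(1-(g_i-\phi(y_i))^2\big)-2.$$
The law of large numbers finishes the proof. ∎

**Lemma 4.3** (Contraction of width). *For any orthogonal projection $\mathcal P$ on the space of matrices, $\mathbb E\sup_{X\in\mathcal K}\langle\mathcal PG,X\rangle\le w$. In particular, for fixed $u$ and $\gamma\sim N(0,I_n)$,*
$$\mathbb E\sup_{X\in\mathcal K}\langle\gamma,Xu\rangle\le|u|\,w.$$

**Proof.** Apply Jensen's inequality to $\mathcal PG=\mathbb E[G\mid\mathcal PG]$. For the second statement, take $\mathcal PG=Guu^T/|u|^2$. ∎

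**Lemma 4.4** (Low rank comparison). *Let $1\le k=o(d)$, and let $M$ be a symmetric $d\times d$ matrix of rank at most $k$. Put $M_0=M-(\operatorname{Tr}M/d)I_d$, and let $U$ be uniform on $SO(d)$. For every bounded set $\mathcal T$ of symmetric matrices,*
$$\mathbb E\sup_{X\in\mathcal T}\langle UM_0U^T,X\rangle\le(1+o(1))\frac{\|M\|\,w(\mathcal T)}{\sqrt{2d}}.$$
*The $o(1)$ depends only on $k$ and $d$.*

**Proof.** Assume $\|M\|=1$. For $\lambda\in\mathbb R^d$, set
$$h(\lambda)=\mathbb E\sup_{X\in\mathcal T}\langle U\operatorname{diag}(\lambda)U^T,X\rangle.$$
This function is convex and positively homogeneous. Every symmetric matrix commutes with a reflection, so we may equally take $U$ uniform on $O(d)$. Hence $h$ is also invariant under permutations.

Let $\lambda(W)$ be the decreasingly ordered spectrum of $W$ in dimension $d$, and let $\ell=\mathbb E\lambda(W)$. Orthogonal invariance and Jensen's inequality give
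$$w(\mathcal T)=\mathbb Eh(\lambda(W))\ge h(\ell).$$
By symmetry $\ell_i=-\ell_{d+1-i}$, so $\ell_i\ge0$ for $i\le d/2$. Fact A.1 gives $\ell_{2k}\ge(1-o(1))\sqrt{2d}$.

For $j\le d/2$, the $j$ largest eigenvalues of $M_0$ have sum at most
$$\min(j,k)+\frac{jk}d\le\Big(1+\frac kd\Big)\min(j,2k)\le\tau\sum_{i\le j}\ell_i,\qquad\tau:=\frac{1+k/d}{\ell_{2k}}.$$
The same holds for $-M_0$. Since $M_0$ is traceless and $\ell$ is antisymmetric, the bound for $-M_0$ gives the corresponding inequality for $M_0$ when $j>d/2$.

Thus the spectrum of $M_0$ is majorized by $\tau\ell$. By Fact A.5, $h(\lambda(M_0))\le\tau h(\ell)\le\tau w(\mathcal T)$. ∎

**Proof of Proposition 4.1.** Let $Q=I_n-X_*$ and $A_\perp=AQ$. Then $A=\mathbf gx_*^T+A_\perp$, and $A_\perp$ is independent of $(\mathbf g,\mathbf y)$. Set
$$z=A_\perp^TB\mathbf g,\qquad M=A_\perp^TBA_\perp,\qquad M_0=M-\frac{\operatorname{Tr}M}{n-1}Q,\qquad t=\frac{\operatorname{Tr}M}{n-1}-\operatorname{Tr}B.$$
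For $X\in\mathcal D$ we have
$$\langle A^TBA,X\rangle=\operatorname{Tr}B+\Delta\,x_*^TXx_*+R(X),$$
where
$$R(X)=t\langle Q,X\rangle+2\langle z,Xx_*\rangle+\langle M_0,X\rangle .$$
Since $R(X_*)=0$, optimality gives $\Delta(1-x_*^T\hat Xx_*)\le\sup_{\mathcal K}R$. We bound the three terms of $R$, conditionally on $(\mathbf g,\mathbf y)$.

The number $t$ is an average of $n-1$ independent centered variables of variance $2\|B\|_F^2\le2m$. The first term is therefore $o_P(1)$.

The vector $z$ has the law of $|B\mathbf g|\,Q\gamma$, with $\gamma$ standard Gaussian. The supremum of the second term is nonnegative. By Jensen's inequality and Lemma 4.3, its conditional mean is at most $2|\mathbf g|w$. It is therefore $O_P(w\sqrt m)=o_P(w\sqrt n)$.

The law of $M$ is invariant under rotations of $x_*^\perp$. In the third term we may thus replace $M_0$ by $UM_0U^T$, with $U$ an independent uniform rotation of $x_*^\perp$. The rank of $M$ is at most $m$, and $\|M\|\le(1+o_P(1))n$ by Fact A.2. Also $w(Q\mathcal KQ)\le w$ by Lemma 4.3. Lemma 4.4 bounds the mean of the supremum over $U$ by $(1+o_P(1))w\sqrt{n/2}$.

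This supremum is a $2\|M_0\|$-Lipschitz function of $U$, because $\|X\|_*=1$ on $\mathcal K$. By Fact A.3 it differs from its mean by $O_P(\sqrt n)$. This is negligible, since $w\to\infty$. ∎

## 5 Refinement of the estimate

**Proposition 5.1** (From overlap to recovery). *Suppose $\kappa>0$ and $m'\gg\max(w^2,\sqrt n)$. Suppose also that $x_*^T\bar Xx_*\ge c_0$ with probability tending to one, for a fixed $c_0>0$. Then Algorithm 2 gives $\min_\pm|\hat x\pm x_*|=o_P(1)$.*

**Proof.** Put $\alpha=\langle u,x_*\rangle$. Decomposing $a_i$ along $x_*$ and its orthogonal complement gives
$$\mathbb E[b\mid u,\omega]=\beta x_*,\qquad\beta=\mu_1(\omega)+\alpha\mu_2(\omega),$$
where $\mu_1(\omega)=\mathbb E[T(y)g]$ and $\mu_2(\omega)=\mathbb E[T(y)(g^2-1)]$.

The functions $\mu_1,\mu_2$ are Laplace transforms of compactly supported signed measures, and so are entire. If both vanished identically, we would have $\xi=0$ and $v=1$, contradicting $\kappa>0$. Hence $(\mu_1(\omega),\mu_2(\omega))\ne(0,0)$ almost surely.

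Given $\bar X$, the variable $\alpha$ is a centered Gaussian independent of $\omega$. When its variance lies in $[c_0,1]$, its density is at most $c_0^{-1/2}$ times the standard normal density. It follows that $1/\alpha$ and $1/\beta$ are $O_P(1)$. So are $|u|$ and $\beta$, since $\mathbb E|u|^2=1$.

Condition on $(u,\omega)$, and let $P$ project onto the span of $x_*$ and $u$. The vectors $(I_n-P)a_i$ are independent of $(Pa_i,y_i)$. Therefore
$$b=Pb+\sigma(I_n-P)\gamma,\qquad\sigma^2=\frac1{m'^2}\sum_iT(y_i)^2(1+\langle a_i,u\rangle)^2,$$
with $\gamma$ an independent standard Gaussian vector. By Markov's inequality, $\sigma$ and $|Pb-\beta x_*|$ are $O_P(m'^{-1/2})$. The same holds independently for $b'$. Consequently
$$\langle b,u\rangle=\alpha\beta+o_P(1),\qquad\langle b,b'\rangle=\beta^2+o_P(1)+O_P(\sqrt n/m')=\beta^2+o_P(1).$$
We may thus write $\tilde b=\alpha x_*+e+\tilde\sigma\gamma$, with $|e|=o_P(1)$ and $\tilde\sigma=O_P(m'^{-1/2})$.

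The vector $\tilde Xu$ is the projection of $\tilde b$ onto the convex set $\mathcal Ku$, which contains $X_*u=\alpha x_*$. Hence
$$|\tilde Xu-\alpha x_*|^2\le\langle\tilde b-\alpha x_*,\tilde Xu-\alpha x_*\rangle\le2|u||e|+|\tilde\sigma|\sup_{X\in\mathcal K}|\langle\gamma,(X-X_*)u\rangle|.$$
By Lemma 4.3, the supremum has conditional mean at most $2|u|w$. The right side is therefore $o_P(1)+O_P(w/\sqrt{m'})=o_P(1)$. Since $1/\alpha=O_P(1)$, normalizing proves the claim. ∎

## 6 Concentration of the posterior

In this section $x_*$ is uniform on the sphere and independent of $A$. The $\sigma$-field $\mathcal F$ is generated by $A$, $\mathbf y$ and an independent seed.

**Proposition 6.1** (Quadratic forms chosen from the data). *Fix $\eta>0$, and let $\sqrt n\le m=o(n)$. Let $M$ be any $\mathcal F$-measurable symmetric matrix with $\|M\|\le1$, and put $\Xi=\langle M,X_*-I_n/n\rangle$. For large $n$, uniformly in $M$,*
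$$\mathbb E\,\Xi^2\le C(m/n)^2,\qquad\mathbb P\{\Xi>(2\kappa+\eta)m/n\}\le Ce^{-cm^2/n}.$$

We start with the corresponding statement for independent coordinates.

**Lemma 6.2.** *Let $(g_i,y_i)$ be independent copies of $(g,y)$. Let $B$ be symmetric with $\|B\|\le1$, and let it depend only on $\mathbf y$ and on randomness independent of $(\mathbf g,\mathbf y)$. For each fixed $\epsilon>0$,*
$$\mathbb P\{\mathbf g^TB\mathbf g-\operatorname{Tr}B>(2\kappa+11\epsilon)m\}\le Ce^{-cm}.$$

**Proof.** Let $\bar g=g\mathbf 1_{|g|\le L}$, with conditional mean $\bar\xi(y)$ and conditional variance $\bar v(y)$. As $L\to\infty$, we have $\bar\xi\to\xi$ in $L^2$ and $\bar v\to v$ in $L^1$. By (2.1), we can fix $L$ so that
$$\mathbb E(g-\bar g)^2\le\epsilon^2,\qquad\mathbb E[\bar\xi^2+|\bar v-1|]\le2\kappa+\epsilon .$$
By Bernstein's inequality, the following hold except with probability $Ce^{-cm}$:
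$$|\mathbf g|^2\le4m,\qquad|\mathbf g-\bar{\mathbf g}|^2\le4\epsilon^2m,\qquad\sum_i(\bar\xi_i^2+|\bar v_i-1|)\le(2\kappa+2\epsilon)m.$$
The first two give $|\mathbf g^TB\mathbf g-\bar{\mathbf g}^TB\bar{\mathbf g}|\le8\epsilon m$.

Given $\mathbf y$ and $B$, the $\bar g_i$ are independent and bounded, and
$$\mathbb E[\bar{\mathbf g}^TB\bar{\mathbf g}-\operatorname{Tr}B\mid\mathbf y,B]=\sum_{i,j}B_{ij}\bar\xi_i\bar\xi_j+\sum_iB_{ii}(\bar v_i-1)\le\sum_i(\bar\xi_i^2+|\bar v_i-1|).$$
By Fact A.4, a deviation of $\epsilon m$ from this conditional mean has probability at most $Ce^{-cm}$. ∎

**Proof of Proposition 6.1.** Fix the seed. Put $H=AA^T$ and $O=A^TH^{-1/2}$. The columns of $O$ form an orthonormal basis of the span $V$ of the sampling vectors. Let $z=O^Tx_*=H^{-1/2}\mathbf g$ and $B=O^TMO$.

*Step 1: the unobserved directions.* Given $(A,\mathbf g,\mathbf y)$, the vector $x_*-Oz$ is uniform on the sphere of radius $(1-|z|^2)^{1/2}$ in $V^\perp$. The conditional mean of $\Xi$ is thus
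$$\bar\Xi=z^TBz-\frac{\operatorname{Tr}B}n+\frac{\operatorname{Tr}M-\operatorname{Tr}B}{n-m}\Big(\frac mn-|z|^2\Big).\tag{6.1}$$
The coefficient of the last bracket lies in $[-1,1]$. Since $x\mapsto x^TMx$ is $2$-Lipschitz on the unit ball, Fact A.3 gives
$$\mathbb P\{|\Xi-\bar\Xi|>t\}\le2e^{-cnt^2}.\tag{6.2}$$
Moreover, $|\bar\Xi|\le2|z|^2+2m/n$ and $\mathbb E|z|^4=\frac{m(m+2)}{n(n+2)}$. Together with (6.2) and $m\ge\sqrt n$, these prove the second moment bound.

*Step 2: the observed directions.* We may assume $\eta\le1$. Put $\epsilon=\eta/14$, and consider the event
$$\Omega=\Big\{\|H/n-I_m\|\le5\sqrt{m/n},\quad\big||\mathbf g|^2-m\big|\le\epsilon m\Big\}.$$
Facts A.2 and A.4 give $\mathbb P(\Omega^c)\le Ce^{-cm}$. Uniformly on $\Omega$, we have $|\sqrt n\,z-\mathbf g|=o(\sqrt m)$. Hence (6.1) implies, on $\Omega$ and for large $n$,
$$n\bar\Xi\le\mathbf g^TB\mathbf g-\operatorname{Tr}B+2\epsilon m.\tag{6.3}$$

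*Step 3: change of measure.* The matrix $B$ depends on $A$, which is not independent of $\mathbf g$. Given $A$, the density of $\mathbf g$ is
$$\frac{\Gamma(n/2)}{\pi^{m/2}\,\Gamma((n-m)/2)\sqrt{\det H}}\,\big(1-\mathbf g^TH^{-1}\mathbf g\big)_+^{(n-m-2)/2}.$$
We use the inequalities $\Gamma(n/2)/\Gamma((n-m)/2)\le(n/2)^{m/2}$ and $1-t\le e^{-t}$. On $\Omega$, they show that this density is at most
$$e^{o(m)}(2\pi)^{-m/2}e^{-|\mathbf g|^2/2}.$$
So any event contained in $\Omega$ has probability at most $e^{o(m)}$ times its probability in the model where $(\mathbf g,\mathbf y)$ is independent of $A$.

Lemma 6.2 applies in that model. With (6.3), it yields
$$\mathbb P\{n\bar\Xi>(2\kappa+13\epsilon)m\}\le Ce^{-cm}+Ce^{o(m)-cm}.$$
Finally, apply (6.2) with $t=\epsilon m/n$, and recall that $m^2/n\le m$. ∎

Proposition 6.1 does not directly control the queries in Theorem 2.4. Because of the PSD constraint, the maximum of $\langle M,X-I_n/n\rangle$ over $\mathcal J$ may be much smaller than $\rho\|M\|$. We get around this by using the fact that every conditional mean of $X_*$ is PSD.

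**Lemma 6.3** (The signal is rarely separated from $\mathcal J$). *Let $m\asymp w\sqrt n$, let $\mathcal J$ be as in (3.2), and assume (3.3). For large $n$ and every $\mathcal F$-measurable symmetric matrix $M$,*
$$\mathbb P\Big\{\langle M,X_*\rangle>\max_{X\in\mathcal J}\langle M,X\rangle\Big\}\le Ce^{-cw^2}.$$

**Proof.** Call the event $E$, and let $p=\mathbb P(E\mid\mathcal F)$. Where $p>0$, define $Y=\mathbb E[X_*\mathbf 1_E\mid\mathcal F]/p$. Then $Y\in\mathcal D$ and $\langle M,Y\rangle>\max_{\mathcal J}\langle M,\cdot\rangle$. Thus $Y\notin\mathcal J$, which forces $\|Y-I_n/n\|_*>\rho$.

Let $M'$ be the matrix sign of $Y-I_n/n$, with $M'=0$ where $p=0$. This matrix is $\mathcal F$-measurable and has norm at most one. For $\Xi=\langle M',X_*-I_n/n\rangle$ we get
$$\mathbb E[\Xi\mathbf 1_E]=\mathbb E\big[p\,\|Y-I_n/n\|_*\big]\ge\rho\,\mathbb P(E).$$
Put $\rho_0=(2\kappa+\eta)m/n$. By (3.3), the Cauchy–Schwarz inequality and Proposition 6.1,
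$$\frac{\eta m}n\,\mathbb P(E)\le\mathbb E[(\Xi-\rho_0)\mathbf 1_E]\le(\mathbb E\,\Xi^2)^{1/2}\,\mathbb P\{\Xi>\rho_0\}^{1/2}\le\frac{Cm}ne^{-cm^2/n}.$$
Since $m^2/n\asymp w^2$, the lemma follows. ∎

## 7 Conclusion and discussion

We have shown that convex programming over a lifted prior of width $w$ needs $(1+o(1))m_*$ measurements in the worst case. The reason is that the width barely registers the highly mixed matrices near $I_n/n$, while rank one sampling matrices are very sensitive to them. By contrast, suppose that $a_ia_i^T$ is replaced by a Gaussian matrix and that the link is correlated with $g$. Then [13, 15] apply in the space of matrices, and $O(w^2)$ measurements suffice.

The lower bound has two limitations. It is a worst case statement, and particular sets such as $\mathcal K_s$ can need far fewer measurements. It also concerns access to $\mathcal K$ through convex programs, so it does not restrict algorithms that inspect an explicit description of the set.

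Two extensions remain open. When $w\asymp\sqrt n$, the whole spectrum should matter in Lemma 4.4, and one would like a formula connecting $m_*$ with the threshold of [10]. Our proofs also rely on rotation invariance, and we do not know whether the same constant holds for the Rademacher measurements studied in [17].

## References

1. G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
2. G. Aubrun, S. Szarek and D. Ye. Entanglement thresholds for random induced states. *Comm. Pure Appl. Math.* 67 (2014).
3. R. Bhatia. *Matrix Analysis.* Springer, 1997.
4. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48 (2001).
5. A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
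6. M. Genzel and C. Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. *Sampl. Theory Signal Process. Data Anal.* 20 (2022).
7. R. Krauthgamer, B. Nadler and D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.* 43 (2015).
8. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133 (2005).
9. S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* 126 (2016).
10. M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19 (2019).
11. Y. Mroueh and L. Rosasco. Quantization and greed are good: one bit phase retrieval, robustness and greedy refinements. arXiv preprint, 2013.
12. M. Neykov, Z. Wang and H. Liu. Agnostic estimation for misspecified phase retrieval models. *NeurIPS*, 2016.
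13. Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59 (2013).
14. Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62 (2016).
15. Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference* 6 (2017).
16. M. Talagrand. Majorizing measures without measures. *Ann. Probab.* 29 (2001).
17. Y. S. Tan. Sparse phase retrieval via Sparse PCA despite model misspecification: a simplified and extended analysis. arXiv preprint, 2017.
18. C. Thrampoulidis and A. S. Rawat. Lifting high-dimensional non-linear models with Gaussian regressors. *AISTATS*, 2019.
19. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Results on random matrices and concentration

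**Fact A.1** ([1]). In dimension $d$, the law of $W$ is orthogonally invariant, and $\mathbb E\|W\|=(1+o(1))\sqrt{2d}$. The empirical spectral distribution of $W/\sqrt{2d}$ converges in probability to the semicircle law on $[-1,1]$. Each ordered eigenvalue is a $1$-Lipschitz function of $G$, and so has variance at most one. Consequently, the $k$-th largest eigenvalue has mean $(1+o(1))\sqrt{2d}$ whenever $k=o(d)$.

**Fact A.2** ([19]). For $m\le n$, all singular values of an $m\times n$ standard Gaussian matrix lie in $[\sqrt n-2\sqrt m,\sqrt n+2\sqrt m]$ with probability at least $1-2e^{-cm}$.

**Fact A.3** ([19]). Let $F$ be $L$-Lipschitz on $S^{d-1}$, or on $SO(d)$ with the Frobenius metric. Under the uniform measure, $\mathbb P\{|F-\mathbb EF|>t\}\le2e^{-cdt^2/L^2}$.

**Fact A.4** (Bernstein, Hoeffding and Hanson–Wright inequalities [19]). A sum of $m$ independent variables with subexponential norm at most $L$ deviates from its mean by more than $\epsilon m$ with probability at most $Ce^{-c(L,\epsilon)m}$. The same bound holds for $z^TBz$ when $B$ is fixed, $\|B\|\le1$, and $z\in\mathbb R^m$ has independent coordinates bounded by $L$.

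**Fact A.5** ([3, Chapter II]). Suppose $\lambda,\ell\in\mathbb R^d$ are decreasingly ordered, have the same sum, and satisfy $\sum_{i\le j}\lambda_i\le\sum_{i\le j}\ell_i$ for all $j$. Then $\lambda$ is a convex combination of permutations of $\ell$.

**Fact A.6** ([8]). An $n\times n$ matrix with independent centered entries of bounded fourth moment has expected operator norm at most $C\sqrt n$.

## Appendix B. The $\gamma_1$ functional of the Sparse PCA constraint set

For a metric space $(\mathcal T,d)$, the functional $\gamma_1(\mathcal T,d)$ is the infimum of $\sup_{t}\sum_{k\ge0}2^kd(t,\mathcal T_k)$ over subsets with $|\mathcal T_0|=1$ and $|\mathcal T_k|\le2^{2^k}$. We use two of its properties.

First, if $\mathcal T$ contains $N\ge2$ points at mutual distance at least $r$, the definition gives $\gamma_1\ge cr\log N$. Second, Talagrand [16] showed that every probability measure $\pi$ on $\mathcal T$ satisfies
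$$\gamma_1(\mathcal T,d)\le C\sup_{t\in\mathcal T}\int_0^{\operatorname{diam}\mathcal T}\log\frac1{\pi(\operatorname{Ball}(t,r))}\,dr.\tag{B.1}$$
For compact $\mathcal T$, we may also take $\pi$ on an ambient space. Moving its mass to nearest points of $\mathcal T$ at most doubles the radii.

**Proof of Theorem 2.7.** For the lower bound we may assume that $n$ is large, since $\mathcal K_s$ has diameter one. Consider the symmetric matrices $Y$ with zero diagonal and off-diagonal entries $\pm1$. By Fact A.6, applied to the upper triangle, at least half of them have $\|Y\|\le C\sqrt n$.

By Hoeffding's inequality, a Hamming ball of radius $\frac14\binom n2$ contains a fraction at most $e^{-cn^2}$ of all these matrices. Greedy selection therefore gives $e^{cn^2}$ of them with $\|Y\|\le C\sqrt n$ and
$$\|Y-Y'\|\ge\|Y-Y'\|_F/\sqrt n\ge c\sqrt n\qquad(Y\ne Y').$$
For a small absolute constant $c_1\le1/2$, set
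$$X=\frac1n\Big(I_n+\frac{c_1s}nY\Big).$$
Then $X\succeq0$, because $s\le\sqrt n$. Also $\operatorname{Tr}X=1$ and $\|X\|_1\le1+c_1s\le s$. These $e^{cn^2}$ points of $\mathcal K_s$ are $csn^{-3/2}$-separated, so $\gamma_1\ge cs\sqrt n$.

For the upper bound, let $Z$ be an $n\times n$ matrix with independent entries of density proportional to $(1+z^2)^{-3}$. These have finite fourth moment. By Fact A.6, $\mathbb P\{\|Z\|\le C_0\sqrt n\}\ge1/2$ for some $C_0\ge1$. For real $z$ and $h$,
$$\sqrt{(1+(z+h)^2)(1+(z-h)^2)}\le1+z^2+h^2\le(1+z^2)(1+h^2).$$
The balls centered at $H$ and $-H$ have the same probability. Averaging the two shifted densities and using the arithmetic–geometric mean inequality gives
$$\mathbb P\{\|Z-H\|\le C_0\sqrt n\}\ge\frac12\prod_{k,l}(1+H_{kl}^2)^{-3}.$$

Let $\pi$ be the mixture of the laws of $s2^{-j}Z$ with weights $2^{-j}$, for $j\ge1$. Put $r_j=C_0s2^{-j}\sqrt n$, so that $r_1\ge\operatorname{diam}\mathcal K_s$. For $X\in\mathcal K_s$,
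$$\log\frac1{\pi(\operatorname{Ball}(X,r_j))}\le j+1+3\sum_{k,l}\log\big(1+4^jX_{kl}^2/s^2\big).$$
Splitting the sum at $2^j|t|=1$ shows that $\sum_{j\ge1}2^{-j}\log(1+4^jt^2)\le C|t|$. The integral in (B.1) is therefore at most
$$\sum_{j\ge2}r_j\log\frac1{\pi(\operatorname{Ball}(X,r_j))}\le Cs\sqrt n\,\big(1+\|X\|_1/s\big)\le2Cs\sqrt n.\qquad∎$$
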